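# Trading Prolongations for Prelongations in the Linearization of Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which pairs $(d_1,d_2)$ a discrete-time system can be linearized by $d_1$ prelongations and $d_2$ prolongations. We work near an equilibrium with reachable linearization and assign such a pair to every dynamic feedback that is regular there. An explicit matrix space restricts the linearizing pairs, and its noncommutative rank is a lower bound for the dimension of the feedback. Under a constant rank condition, both restrictions are sharp for linearization to second order, and for exact linearization of quadratic cascades. For such cascades with rational coefficients, the least dimension is computable in polynomial time, whereas testing a prescribed pair is NP-hard. Finally, every nonempty upward closed subset of $\mathbb N^2$ is the set of linearizing pairs of a flat polynomial two-input system.

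## I. INTRODUCTION

Flatness, which goes back to Fliess, Lévine, Martin and Rouchon [1], guarantees that a nonlinear system can be linearized by dynamic feedback. It does not say how large this feedback must be. In continuous time, characterizations are available for certain classes of systems that need only one or two additional states, see e.g. [2] and [3].

In discrete time, a flat output may involve past as well as future values of the system variables [4]. Schrotshamer, Kolar and Schöberl [5] accordingly complement prolongations, which delay an input, by *prelongations*, which store past values. They show that a two-input system with an $(x,u)$-flat output becomes static feedback linearizable after a $d_1$-fold prelongation and a $d_2$-fold prolongation. For any number of inputs, forward-flat systems are linearized by prolongations and backward-flat systems by prelongations in [6]. Tests for these two subclasses are given in [7]–[9], and [9] points out that a system can belong to both.

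In [5] and [6], the numbers $d_1$ and $d_2$ are read off from a given flat output. Here we let the flat output and the feedback vary, and ask: *can prolongations be exchanged for prelongations, and at what rate?* The two have different costs, since a prelongation needs only memory, while a prolongation also postpones the effect of an input.

We show that $d_1$ and $d_2$ count the zeros of the compensator at $0$ and at $\infty$. They are therefore defined for every feedback that is regular at the equilibrium, whether or not it comes from a flat output. For the set $L$ of pairs that belong to linearizing feedbacks, we prove the following local results.

1. The first two derivatives of the system equations define a matrix space $\mathcal H$. Every pair in $L$ gives a common zero block of the matrices in $\mathcal H$. Hence the dimension of the feedback is at least the noncommutative rank of $\mathcal H$.
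2. Under a constant rank condition, these restrictions are the only ones for linearization to second order. For quadratic cascades they are then also the only ones for exact linearization, and prolongations and prelongations suffice.
3. There is no universal exchange law, even for two inputs. The sets $L$ of flat two-input systems are exactly the nonempty upward closed subsets of $\mathbb N^2$.

The removal of quadratic terms by dynamic feedback, by means of homological equations, is due to Kang and Krener [10] and was studied in discrete time in [11]. We add the least dimension of a regular feedback and all attainable pairs. The space $\mathcal H$ can be viewed as a quantitative second-order version of the obstruction in Grizzle's test [12]. In the two-input case we differentiate with respect to extreme shifts of a flat output, a device also used in [13].

Section II defines the type of a feedback. Section III contains the lower bound, and Section IV its converse. Two-input systems are treated in Section V.

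*Notation.* We write $h_{[k]}=\delta^kh$ for the $k$th shift of $h$, $k\in\mathbb Z$, and $h_{[k,l]}=(h_{[k]},\dots,h_{[l]})$. The symbol $O(3)$ stands for terms vanishing to third order. With $\mathbb N=\{0,1,\dots\}$, a set $U\subset\mathbb N^2$ is *upward closed* if $U+\mathbb N^2=U$.

## II. DYNAMIC FEEDBACK OF DISCRETE-TIME SYSTEMS

Let
$$x^+=f(x,u),\qquad \dim x=n,\quad \dim u=m,\tag{1}$$
be smooth near an equilibrium, which we place at the origin. All maps are considered near the origin and preserve it. We assume throughout that $A=\partial_xf(0)$ and $B=\partial_uf(0)$ form a reachable pair with $\operatorname{rank}B=m$. Reachability is necessary for flatness around the equilibrium [14]. It implies $\operatorname{rank}[A\ B]=n$, so backward-shifts are defined as in [4].

A dynamic feedback of dimension $d=\dim w$ has the form
$$w^+=\alpha(x,w,\bar u),\qquad u=\beta(x,w,\bar u),\qquad\dim\bar u=m.\tag{2}$$
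With subscripts denoting Jacobians at the origin, put
$$M(\lambda)=\begin{bmatrix}\lambda I-\alpha_w&-\alpha_{\bar u}\\ \beta_w&\beta_{\bar u}\end{bmatrix},\qquad \pi(\lambda)=\det M(\lambda).$$

**Definition 1.** The feedback (2) is *regular* if $\pi\not\equiv0$. Its *type* is then $(d_1,d_2)$, where $d_1$ is the order of vanishing of $\pi$ at $0$ and $d_2=d-\deg\pi$.

Thus $d_1+d_2\le d$. Types add under composition. Indeed, if a second feedback with matrix $M'$ is applied to the closed loop, the matrix of the composite is
$$\begin{bmatrix}\lambda I-\alpha_w&0&-\alpha_{\bar u}\\0&I&0\\ \beta_w&0&\beta_{\bar u}\end{bmatrix}\begin{bmatrix}I&0\\ *&M'(\lambda)\end{bmatrix}.$$

A *prolongation* applies an invertible input transformation and turns one of the new inputs into a state, whose forward-shift becomes an input. Here $\pi$ is a nonzero constant, and the type is $(0,1)$. A *prelongation* adds an equation $w^+=g(x,u)$, where $\mathrm dg$ is independent of $\mathrm df$ at the origin. Here $\pi=\lambda$, and the type is $(1,0)$. By the Hautus test, both steps preserve our standing assumptions.

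We call a finite composition of such steps an *extension*. An extension with $d_1$ prelongations and $d_2$ prolongations has type $(d_1,d_2)$ and dimension $d_1+d_2$.

**Definition 2.** A regular feedback is *linearizing* if state and input transformations bring the closed loop to a reachable linear system
$$\xi^+=\tilde A\xi+\tilde B\nu.\tag{3}$$
It is *linearizing to second order* if this holds up to $O(3)$. The sets of types of these feedbacks are denoted by $L$ and $L_2$, respectively.

Regularity implies $\operatorname{rank}\tilde B=m$. Both sets are upward closed, since a further linear prolongation or prelongation can be applied in the coordinates $(\xi,\nu)$.

**Remark 3.** Let $y$ be a flat output with $x=F_x(y_{[-R_1,R_2-1]})$ and $u=F_u(y_{[-R_1,R_2]})$, where $R_1,R_2$ are multi-indices. It yields a feedback whose closed loop has the state $y_{[-R_1,R_2-1]}$ and the input $y_{[R_2]}$. The dimension $d$ of this feedback is the *difference* of $y$, see [4], [5]. A root $\lambda\neq0$ of $\pi$ would give a nonzero exponential solution of the linearized closed loop with $x=0$ and $u=0$. This is impossible, because $y$ is a function of finitely many shifts of $(x,u)$. So the feedback is regular with $d=d_1+d_2$, and all lower bounds below apply to the difference of every flat output.

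## III. THE MIXED HESSIANS OF THE SYSTEM EQUATIONS

In a linear system, a variation of the initial state that has died out at time $N$ does not interact with a variation that starts at time $0$. In this section we measure that interaction for (1).

Let $\mathcal T$ be the space of solutions $c(k)=(c_x(k),c_u(k))$, $k\in\mathbb Z$, of the linearization of (1), and let $(Sc)(k)=c(k-1)$. Let $\mathcal T_-$ consist of the solutions that vanish for $k\ge0$, and $\mathcal T_+$ of those that vanish for $k<0$. Then
$$\{c\in\mathcal T: c_x(0)=0\}=\mathcal T_-\oplus\mathcal T_+.\tag{4}$$

For $N\ge0$ and a row vector $\mu$, call $(N,\mu)$ *admissible* if $\mu A^iB=0$ for $0\le i<N$. With $r=f-Ax-Bu$, we then have
$$G_{N,\mu}:=\mu x_{[N]}-\mu A^Nx=\sum_{k=0}^{N-1}\mu A^{N-1-k}\,r(x_{[k]},u_{[k]}).\tag{5}$$
This function of $(x,u_{[0,N-1]})$ has a critical point at the origin. Let $f''$ be the second derivative of $f$ at the origin, regarded as a symmetric bilinear map.

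**Definition 4.** The *mixed Hessian* of an admissible pair is the bilinear form
$$H_{N,\mu}(b,a)=\sum_{k=0}^{N-1}\mu A^{N-1-k}f''\big(b(k-N),a(k)\big),\qquad b\in\mathcal T_-,\ a\in\mathcal T_+.$$
The span of these forms is $\mathcal H$. A pair of subspaces $V_\pm\subset\mathcal T_\pm$ is *isotropic* if every form in $\mathcal H$ vanishes on $V_-\times V_+$. We write $Z$ for the set of all $(d_1,d_2)\in\mathbb N^2$ for which there is an isotropic pair with $\operatorname{codim}V_-\le d_1$ and $\operatorname{codim}V_+\le d_2$.

Shifting the summation index gives, for $N\ge1$,
$$H_{N,\mu}(b,Sa)=H_{N-1,\mu}(b,a),\qquad H_{N,\mu}(S^{-1}b,a)=H_{N-1,\mu A}(b,a).\tag{6}$$

By reachability, $\mu\ne0$ forces $N<n$. The forms therefore descend to the quotients $\mathcal T_\pm/S^{\pm(n-1)}\mathcal T_\pm$, and $\mathcal H$ is a space of square matrices of size $m(n-1)$. If $H_1,\dots,H_s$ span $\mathcal H$, its *noncommutative rank* is the rank of $\sum t_iH_i$ over the free skew field in $t_1,\dots,t_s$. By a theorem of Fortin and Reutenauer [15], it is the least sum of codimensions of an isotropic pair:
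$$\operatorname{ncrank}\mathcal H=\min\{d_1+d_2:(d_1,d_2)\in Z\}.\tag{7}$$
It is at least the ordinary rank of each element of $\mathcal H$.

The following lemma relates types to codimensions.

**Lemma 5.** Consider a regular feedback of type $(d_1,d_2)$, and let $\tilde{\mathcal T}_\pm$ be the corresponding solution spaces of the linearized closed loop. The images of $\tilde{\mathcal T}_-$ in $\mathcal T_-$ and of $\tilde{\mathcal T}_+$ in $\mathcal T_+$ have codimensions at most $d_1$ and $d_2$, respectively.

*Proof.* A solution $c\in\mathcal T_\pm$ lies in the image if and only if
$$\begin{aligned}w(k+1)-\alpha_ww(k)-\alpha_{\bar u}\bar u(k)&=\alpha_xc_x(k),\\ \beta_ww(k)+\beta_{\bar u}\bar u(k)&=c_u(k)-\beta_xc_x(k)\end{aligned}$$
has a solution that vanishes on the same half-line. We write these equations over the ring $\mathbb R[[t]]$.

For $\mathcal T_-$, the unknown is $\sum_{k\ge0}(w(-1-k),\bar u(-1-k))t^k$. The coefficient matrix is $M(t)$, whose determinant has order $d_1$. For $\mathcal T_+$ we have $w(0)=0$, and the unknown is $\sum_{k\ge0}(w(k+1),\bar u(k))t^k$. The coefficient matrix is $M(1/t)\operatorname{diag}(tI_d,I_m)$, whose determinant $t^d\pi(1/t)$ has order $d_2$.

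By the Smith normal form, the real codimension of the image of a nonsingular matrix over $\mathbb R[[t]]$ is the order of its determinant. Solvability thus imposes at most $d_1$, respectively $d_2$, linear conditions on $c$. ∎

**Theorem 6.** Every system (1) satisfies $L\subset L_2\subset Z$. In particular, every regular feedback that linearizes (1), exactly or to second order, has dimension at least $\operatorname{ncrank}\mathcal H$.

*Proof.* By Lemma 5, it suffices to show that the images of $\tilde{\mathcal T}_\pm$ form an isotropic pair. Choose coordinates in which the closed loop is (3) up to $O(3)$. Let $\tilde b\in\tilde{\mathcal T}_-$ and $\tilde a\in\tilde{\mathcal T}_+$ have the images $b$ and $a$, and let $(N,\mu)$ be admissible. Run the closed loop with
$$\xi(0)=\epsilon_1\tilde b_\xi(-N),\qquad \nu(k)=\epsilon_1\tilde b_\nu(k-N)+\epsilon_2\tilde a_\nu(k),\quad0\le k<N.$$
Since $\tilde a_\xi(0)=\tilde b_\xi(0)=0$, we get $\xi(N)=\epsilon_2\tilde a_\xi(N)+O(3)$.

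The state $x$ is a function of $\xi$. Hence neither $x(0)$ nor $x(N)$ contains a term $\epsilon_1\epsilon_2$, and neither does $G_{N,\mu}$. On the other hand, the linear part of $(x(k),u(k))$ is $\epsilon_1b(k-N)+\epsilon_2a(k)$. By (5), the coefficient of $\epsilon_1\epsilon_2$ in $G_{N,\mu}$ is $H_{N,\mu}(b,a)$, which must therefore vanish. ∎

**Example 7.** After an input transformation, the discretized planar VTOL aircraft of [5] reads
$$\begin{aligned}x^{1,+}&=x^1+T_sx^3,& x^{3,+}&=x^3-T_s(g+v)\tan x^5,& x^{5,+}&=x^5+T_sx^6,\\ x^{2,+}&=x^2+T_sx^4,& x^{4,+}&=x^4+T_sv,& x^{6,+}&=x^6+T_su^2,\end{aligned}$$
with $g,T_s>0$ and the hovering state at the origin. The pair $(3,\mathrm dx^1)$ is admissible, and
$$H_{3,\mathrm dx^1}(b,a)=-T_s^2\big(2\,b_{x^5}(-3)\,a_v(0)+b_{x^5}(-2)\,a_v(1)\big)$$
has rank two. The two-fold prolongation found in [5] thus has the least dimension among all regular linearizing feedbacks, including those that are not endogenous.

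**Example 8.** For $N\ge1$, consider the system with $n=N+2$ states
$$x^+=v,\qquad z_0^+=z_1+xv,\qquad z_i^+=z_{i+1}\ \ (0<i<N),\qquad z_N^+=u.$$
It has the forward-flat output $(x,z_0)$ and the backward-flat output $(v,u)$. The space $\mathcal H$ contains $b_x(-1)a_v(j)$ for $0\le j<N$, so every pair in $L$ has $d_1\ge1$ or $d_2\ge N$. Both bounds are attained. After one prelongation of $x$, the output $(x_{[-1]},z_0-x_{[-1]}x)$ is linearizing. After $N$ prolongations of $v$, the output $(x,z_0)$ is linearizing.

Here one prelongation replaces $n-2$ prolongations. In particular, forward- and backward-flatness together do not imply static feedback linearizability.

## IV. LINEARIZATION WITH A PRESCRIBED TYPE

In this section we prove converses of Theorem 6 under the following constant rank condition.

**(CR)** For every $N\ge1$, the Jacobian of $x_{[N]}$ with respect to $u_{[0,N-1]}$ has constant rank near the origin.

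A *quadratic cascade* is a system (1) of the form
$$x_1^+=A_1x_1+B_1u_1,\qquad x_2^+=A_2x_2+B_2u_2+Q(x_1,u_1),\tag{8}$$
with blocks of arbitrary dimensions and a homogeneous quadratic map $Q$.

### A. Construction of the Feedback

The first lemma realizes shift-invariant subspaces by extensions. The second one removes the quadratic terms.

**Lemma 9.** Let (1) be linear. Let $V_\pm\subset\mathcal T_\pm$ be subspaces with $S^{\pm1}V_\pm\subset V_\pm$ and $S^{\pm q}\mathcal T_\pm\subset V_\pm$ for some $q\geq0$. Then there is a linear extension of type $(\operatorname{codim}V_-,\operatorname{codim}V_+)$ whose state at time $0$ vanishes exactly on the solutions in $V_-\oplus V_+$.

*Proof.* Extensions do not change $\mathcal T$, because the new variables are shifts of linear functions of the old ones.

Suppose $V_+\ne\mathcal T_+$. Then $V_++S\mathcal T_+\neq\mathcal T_+$, since otherwise iteration would give $\mathcal T_+=V_++S^q\mathcal T_+=V_+$. The map $a\mapsto a_u(0)$ identifies $\mathcal T_+/S\mathcal T_+$ with $\mathbb R^m$. So there is a row vector $\ell\neq0$ with $\ell a_u(0)=0$ on $V_+$. Prolonging $\ell u$ leaves $\mathcal T_-$ unchanged and replaces $\mathcal T_+$ by the hyperplane $\ell a_u(0)=0$, which contains $V_+$.

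Suppose $V_-\neq\mathcal T_-$. As $[A\ B]$ is surjective, the map $b\mapsto b(-1)$ identifies $\mathcal T_-/S^{-1}\mathcal T_-$ with $\ker[A\ B]$. By the same argument, there is a linear function $g(x,u)$, nonzero on $\ker[A\ B]$, with $g(b(-1))=0$ on $V_-$. Prelonging $g$ leaves $\mathcal T_+$ unchanged and replaces $\mathcal T_-$ by the hyperplane $g(b(-1))=0$.

Each step preserves the hypotheses and lowers one codimension by one. At the end $\mathcal T_\pm=V_\pm$, and (4) applies. ∎

**Lemma 10.** Let (3) be reachable with solution space $\tilde{\mathcal T}$, and let $K$ be the subspace on which $\xi(0)=0$. Let $Q(\xi,\nu)$ be homogeneous quadratic with values in $\mathbb R^n$. Suppose that for every pair $(N,\mu)$ admissible for $(A,B)$, the symmetric bilinear form $\Gamma$ of
$$c\mapsto\sum_{k=0}^{N-1}\mu A^{N-1-k}Q(c(k))\tag{9}$$
satisfies
$$\Gamma(K,S^NK)=0,\qquad\Gamma(K\cap S^NK,\tilde{\mathcal T})=0.\tag{10}$$
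Then there are homogeneous quadratic maps $P$ and $W$ with
$$P(\tilde A\xi+\tilde B\nu)=AP(\xi)+BW(\xi,\nu)+Q(\xi,\nu).\tag{11}$$

*Proof.* The Brunovsky form of $(A,B)$ provides row vectors $\mu_j$ and indices $\kappa_j\geq1$, $j=1,\dots,m$, such that the $\mu_jA^k$ with $0\le k<\kappa_j$ form a basis. Those with $k<\kappa_j-1$ span the annihilator of $\operatorname{im}B$. Fix $j$ and take $(N,\mu)=(\kappa_j-1,\mu_j)$.

By (10), the form (9) descends to the finite-dimensional space $\tilde{\mathcal T}/(K\cap S^NK)$. Decompose this space into the image of $K$, the image of $S^NK$ and a complement, with coordinates $\sigma_1,\sigma_2,\sigma_3$. By (10) again, no monomial of (9) involves both $\sigma_1$ and $\sigma_2$. Now $\xi(0)$ determines $(\sigma_2,\sigma_3)$, and $\xi(N)$ determines $(\sigma_1,\sigma_3)$. Hence (9) equals $g_j(\xi(N))-h_j(\xi(0))$ with quadratic forms $g_j$ and $h_j$.

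Define polynomials in $(\xi,\nu,\nu_{[1]},\dots)$ by
$$P_{j,0}=g_j(\xi),\qquad P_{j,k+1}=\delta P_{j,k}-\mu_jA^kQ,\quad 0\le k<N,$$
where $\delta$ is the shift of (3). Then $P_{j,N}=h_j(\xi)$. If $P_{j,k+1}$ depends only on $\xi$, then
$$\delta P_{j,k}=P_{j,k}(\tilde A\xi+\tilde B\nu,\nu_{[1]},\nu_{[2]},\dots)$$
depends only on $(\xi,\nu)$. Since $[\tilde A\ \tilde B]$ is surjective, $P_{j,k}$ then depends only on $\xi$. By downward induction, this holds for all $k$.

Define $P(\xi)$ by $\mu_jA^kP=P_{j,k}$ for all $j$ and $k<\kappa_j$. Then $\delta P-AP-Q$ is annihilated by every $\mu_jA^k$ with $k<\kappa_j-1$, so it has the form $BW$. ∎

**Theorem 11.** Assume (CR).

(i) We have $L_2=Z$. Every $(d_1,d_2)\in Z$ is the type of a feedback of dimension $d_1+d_2$ that linearizes to second order. The least dimension of a regular feedback that linearizes to second order is $\operatorname{ncrank}\mathcal H$.

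(ii) For a quadratic cascade, $L=Z$, and every pair in $Z$ is the type of a linearizing extension. The least dimension of a regular linearizing feedback and the least difference of a flat output both equal $\operatorname{ncrank}\mathcal H$.

*Proof.* Let $(V_-,V_+)$ be isotropic with codimensions at most $(d_1,d_2)$. Replace $V_+$ by the annihilator of $V_-$ under $\mathcal H$, and then $V_-$ by the annihilator of $V_+$. This enlarges the pair and keeps it isotropic. The new spaces contain $S^{\pm n}\mathcal T_\pm$, and (6) gives $S^{\pm1}V_\pm\subset V_\pm$. It suffices to realize their codimensions, since further linear steps can be added afterwards.

Put $K=V_-\oplus V_+$, and consider (9) on $\mathcal T$ with $Q(c(k))=\frac12f''(c(k),c(k))$. We verify (10). The form $\Gamma$ involves only the times $0,\dots,N-1$, so $V_-$ and $S^NV_+$ lie in its kernel. Moreover, $2\Gamma(S^Nb,a)=H_{N,\mu}(b,a)=0$ for $b\in V_-$ and $a\in V_+$. This proves the first condition.

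By (CR), the map $\Phi:(x,u_{[0,N-1]})\mapsto(x,x_{[N]})$ has constant rank. The function $G_{N,\mu}$ is constant on its fibres and has a critical point at the origin. By the rank theorem, $\ker\mathrm d\Phi(0)$ lies in the kernel of its Hessian, which is $2\Gamma$ by (5). Every $c\in K\cap S^NK$ has $c_x(0)=c_x(N)=0$, so the second condition follows.

(i) Apply Lemma 9 to the linearization of (1), whose state we call $\bar x$. We obtain a linear feedback $w^+=\alpha(\xi,\nu)$, $u=\beta(\xi,\nu)$ with $\xi=(\bar x,w)$ and closed loop (3). Lemma 10 then provides $P$ and $W$.

For the nonlinear system, define $\xi$ by the local diffeomorphism $(x,w)=\Psi(\xi):=(\bar x+P(\xi),w)$, and use
$$w^+=\alpha(\xi,\nu),\qquad u=\beta(\xi,\nu)+W(\xi,\nu).$$
This feedback has the same linear part as the extension, and hence the same type. By (11),
$$x^+=A\bar x+B\beta+AP+BW+Q+O(3)=A\bar x+B\beta+P(\tilde A\xi+\tilde B\nu)+O(3).$$
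Thus $\Psi(\xi^+)=\Psi(\tilde A\xi+\tilde B\nu)+O(3)$, which is (3) up to $O(3)$.

(ii) The linearization of (8) splits, so $\mathcal T=\mathcal T^1\oplus\mathcal T^2$. All mixed Hessians depend only on the first summand. Being annihilators, the spaces $V_\pm$ have the form $V^1_\pm\oplus\mathcal T^2_\pm$.

Apply Lemma 9 to the first subsystem and $V_\pm^1$. This defines an extension of (8), in which the first subsystem becomes (3). The conditions (10) restrict to $\mathcal T^1$, so Lemma 10 applies with $(A_2,B_2)$ in place of $(A,B)$. The static transformation
$$x_2=\bar x_2+P(\xi),\qquad u_2=\bar u_2+W(\xi,\nu)$$
yields exactly $\bar x_2^+=A_2\bar x_2+B_2\bar u_2$.

The statements on dimensions follow from Theorem 6 and (7). A linearizing output of an extension of dimension $d$ is a flat output of difference at most $d$. Together with Remark 3, this gives the statement on flat outputs. ∎

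### B. Computation of the Attainable Types

**Example 12.** For a bilinear map $\Lambda:\mathbb R^p\times\mathbb R^p\to\mathbb R^s$, consider
$$x^+=v,\qquad z_0^+=z_1+\Lambda(x,v),\qquad z_1^+=u.\tag{12}$$
The Jacobian in (CR) has full column rank for $N=1$ and full row rank for $N\ge2$, so Theorem 11 applies. The space $\mathcal H$ is spanned by the components of $\Lambda(b_x(-1),a_v(0))$, where both arguments are free. Hence every space of square matrices occurs, up to zero rows and columns.

For the cross product $\Lambda=x\times v$ on $\mathbb R^3$, two nonzero subspaces are isotropic exactly when they are the same line. The minimal elements of $L$ are therefore $(3,0)$, $(2,2)$ and $(0,3)$. The least dimension is three, although every matrix in $\mathcal H$ has rank at most two. So the noncommutative rank cannot be replaced by the maximal ordinary rank.

**Corollary 13.** For quadratic cascades with rational coefficients that satisfy (CR), the least dimension of a regular linearizing feedback is computable in deterministic polynomial time. Deciding whether a given pair lies in $L$ is NP-hard for the same class.

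*Proof.* Rational matrices spanning $\mathcal H$ are obtained from Definition 4 in polynomial time. The noncommutative rank of such a matrix space is the same over $\mathbb Q$ and $\mathbb R$, and it is computable in deterministic polynomial time [16], [17].

For a bipartite graph with edge set $E\subset\{1,\dots,p\}^2$, take $\Lambda=(x^iv^j)_{(i,j)\in E}$ in (12). A product $x^iv^j$ vanishes on a product of subspaces if and only if one of its factors does. Hence $(d_1,d_2)\in L$ if and only if at most $d_1$ left and $d_2$ right vertices cover all edges. For $d_1=d_2=p-k$, this says that the bipartite complement contains a complete bipartite graph with $k$ vertices on each side. Deciding the latter is NP-complete [18, Problem GT24]. ∎

## V. THE TRADE-OFF FOR TWO-INPUT SYSTEMS

We now determine all sets $L$ that occur for flat two-input systems. The set $Z$ always meets both axes, since it contains $(m(n-1),0)$ and $(0,m(n-1))$. To obtain sets that do not, we also use terms of higher order.

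**Theorem 14.** A set $U\subset\mathbb N^2$ is the set $L$ of a two-input system (1) that is flat around the origin if and only if $U$ is nonempty and upward closed. The system can be chosen polynomial, with a flat output that depends only on the state, and such that every $(d_1,d_2)\in U$ is attained by a $d_1$-fold prelongation of one state and a $d_2$-fold prolongation of one input. If $\mathbb N^2\setminus U$ is finite, it can in addition be chosen both forward- and backward-flat.

*Proof.* Necessity was shown in Section II. Let $U$ be nonempty and upward closed.

*Step 1: The system.* Let $e_1$ and $e_2$ be the least first and the least second coordinate of the elements of $U$. The set
$$Y=\{(i,j)\in\mathbb N^2:(e_1+i,e_2+j)\notin U\}$$
is finite and downward closed. Choose $N\ge1$ with $i+j<N$ on $Y$. Let $\Sigma_0$ have the state $(p_{[0,N-1]},z_0,\dots,z_N)$, the inputs $v=p_{[N]}$ and $u$, and the equations
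$$p_{[i]}^+=p_{[i+1]},\qquad z_i^+=z_{i+1}+\sum_{j:\,(i,j)\in Y}p\,p_{[i+j+1]}\quad(0\le i<N),\qquad z_N^+=u.$$
It has the forward-flat output $(p,z_0)$ and the backward-flat output $(v,u)$. For $0\le k,l\le N$, iteration gives
$$z_{l,[k-l]}=z_k+\sum_{\substack{(i,j)\in Y\\ l\le i<k}}p_{[k-1-i]}\,p_{[k+j]}-\sum_{\substack{(i,j)\in Y\\ k\le i<l}}p_{[k-1-i]}\,p_{[k+j]}.\tag{13}$$
In particular,
$$z_{0,[N]}-z_N=\sum_{(i,j)\in Y}p_{[N-1-i]}\,v_{[j]}.\tag{14}$$

Since $u_{[-1]}=z_N$ and $v_{[-1]}=p_{[N-1]}$, the expressions
$$\phi=u+v\,u_{[-1]}+v^2v_{[-1]},\qquad \psi=z_0+p\,z_{0,[1]}+p^2p_{[1]}\tag{15}$$
are polynomials in the state and input of $\Sigma_0$. Let $\Sigma$ arise from $\Sigma_0$ by an $e_1$-fold prelongation of $\psi$ and an $e_2$-fold prolongation of $\phi$. It has the state $(\psi_{[-e_1,-1]},p_{[0,N-1]},z,\phi_{[0,e_2-1]})$ and the input $(v,\phi_{[e_2]})$. It is polynomial, and its linearization consists of two decoupled shift chains. If $\mathbb N^2\setminus U$ is finite, then $e_1=e_2=0$, and $\Sigma$ is $\Sigma_0$ up to an input transformation. We show that $L=U$ for $\Sigma$.

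*Step 2: Every pair in $U$ is attained.* Let $(d_1,d_2)=(e_1+k_1,e_2+k_2)\in U$, and put $l=\min(k_1,N)$. Every $(i,j)\in Y$ has $i<l$ or $j<k_2$. Hence the sums in (13) involve only $p_{[-k_1,N+k_2-1]}$.

Prelong $p$ $d_1$ times and prolong $v$ $d_2$ times, so that $p_{[-d_1,N+d_2-1]}$ belongs to the state. By (15), triangular changes of coordinates replace the states $\psi_{[-e_1,-1]}$ by $z_{0,[-e_1,-1]}$, and the states $\phi_{[0,e_2-1]}$ by $u_{[0,e_2-1]}=z_{N,[1,e_2]}$.

Now use (13), its backward-shifts up to order $e_1$ for $k=0$, and its forward-shifts up to order $e_2$ for $k=N$. They show that
$$\big(p_{[-d_1,N+d_2-1]},\ z_{l,[-l-e_1,\,N-l+e_2]}\big)$$
are state coordinates. These form two shift chains, whose next shifts can serve as inputs because the input matrix has rank two. So the extension is linearizing, and $(p,z_l)$ is a flat output.

*Step 3: The effect of $\phi$ and $\psi$.* Consider any linearizing feedback for $\Sigma$, of type $(d_1,d_2)$. Bring the closed loop to Brunovsky form with the state $y^r_{[0,\kappa_r-1]}$, $r=1,2$. Each variable of $\Sigma$ and each of its shifts is a smooth function of finitely many $y^r_{[k]}$, $k\in\mathbb Z$. We replace these functions by their Taylor series at the origin, which lie in an integral domain. Put
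$$\mathcal D_-=\{\partial/\partial y^r_{[k]}:k<0\},\qquad\mathcal D_+=\{\partial/\partial y^r_{[k]}:k\ge\kappa_r\}.$$
The elements of $\mathcal D_-$ annihilate the state of $\Sigma$ and its forward-shifts. Those of $\mathcal D_+$ annihilate the state and its backward-shifts. We claim that all $D_\pm\in\mathcal D_\pm$ satisfy
$$D_+v_{[k]}=D_+u_{[k]}=0\quad(k<e_2),\qquad D_-p_{[k]}=D_-z_{0,[k]}=0\quad(k\ge-e_1).\tag{16}$$

The first assertion holds for $k<0$. Let $0\le k<e_2$, and assume it for $k-1$. The series $v_{[k-1]}$ is a shift of a state coordinate, so it is not constant. Choose a component $y^r$ that occurs in $(v,u)_{[k-1]}$, and let $D'$ be the derivative with respect to its lowest shift occurring there. Then $D'$ annihilates $(v,u)_{[k]}$ but not $(v,u)_{[k-1]}$. Moreover, $D_+\phi_{[k]}=0$, since $\phi_{[k]}$ is a state. Lemma 15 in the appendix, with $a=(v,u)_{[k]}$ and $b=(v,u)_{[k-1]}$, gives the assertion for $k$.

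The second assertion holds for $k\ge0$ and follows for $k=-1,\dots,-e_1$ in the same way. Here we use the state $\psi_{[k]}$, the pairs $a=(p,z_0)_{[k]}$ and $b=(p,z_0)_{[k+1]}$, and the highest shift of a component $y^r$ occurring in $b$.

*Step 4: No other pair is attained.* The $d_2+1$ functionals $a_v(0),\dots,a_v(d_2)$ are independent on the space $\mathcal T_+$ of $\Sigma$. By Lemma 5, they do not all vanish on the image of $\tilde{\mathcal T}_+$. The latter space consists of the sequences with $y^r(k)=0$ for $k<\kappa_r$. So there are $D_+\in\mathcal D_+$ and $s_2\le d_2$ with
$$(D_+v_{[s_2]})(0)\ne0.$$
Likewise, the functionals $b_p(-1),\dots,b_p(-1-d_1)$ are independent on $\mathcal T_-$, and there are $D_-\in\mathcal D_-$ and $s_1\le d_1$ with
$$(D_-p_{[-1-s_1]})(0)\ne0.$$
For these $D_\pm$, take the least such integers $s_1$ and $s_2$. By (16), $s_1\ge e_1$ and $s_2\ge e_2$.

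Suppose that $(d_1,d_2)\notin U$. Then $(s_1-e_1,s_2-e_2)\in Y$. Choose a maximal element $(i,j)$ of $Y$ with $i\ge s_1-e_1$ and $j\ge s_2-e_2$. The operators
$$E_+=\delta^{\,j-s_2}D_+\,\delta^{\,s_2-j},\qquad E_-=\delta^{\,N+s_1-i}D_-\,\delta^{\,i-s_1-N}$$
are again coordinate derivatives, so they commute. By (16),
$$E_+z_N=E_+u_{[-1]}=0,\qquad E_-z_{0,[N]}=0,\qquad E_+p_{[N-1-i']}=E_+v_{[-1-i']}=0\quad(i'\ge0).$$
Applying $E_-E_+$ to (14) and evaluating at the origin therefore gives
$$0=\sum_{(i',j')\in Y}(E_-p_{[N-1-i']})(0)\;(E_+v_{[j']})(0).$$
By the minimality of $s_1$, the first factor is zero for $i'<i$ and nonzero for $i'=i$. By the minimality of $s_2$, the second factor is zero for $j'<j$ and nonzero for $j'=j$. Since $(i,j)$ is maximal in $Y$, the sum has exactly one nonzero term. This is a contradiction, so $(d_1,d_2)\in U$. ∎

## APPENDIX

**Lemma 15.** Let $D$ and $D'$ be commuting derivations of an integral domain of characteristic zero. Let $a=(a_1,a_2)$ and $b=(b_1,b_2)$ satisfy $Db=0$, $D'a=0$ and $D'b\neq0$. If $D(a_2+a_1b_2+a_1^2b_1)=0$, then $Da=0$.

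*Proof.* The hypothesis reads
$$Da_2+(b_2+2a_1b_1)\,Da_1=0,$$
so it suffices to show $Da_1=0$. Since $D'Da=DD'a=0$, applying $D'$ gives
$$(D'b_2+2a_1D'b_1)\,Da_1=0.$$
Suppose $Da_1\neq0$. Then $D'b_2+2a_1D'b_1=0$. Since $DD'b=D'Db=0$, applying $D$ gives $2\,Da_1\,D'b_1=0$. Hence $D'b_1=0$, and then $D'b_2=0$, contrary to $D'b\ne0$. ∎
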